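\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{alg}{Algorithm}

\renewcommand\vec[1]{\boldsymbol{#1}}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}
\newcommand\RR{\mathbb R}
\newcommand\T{\mathsf T}
\newcommand\sX{\mathcal X}
\newcommand\sY{\mathcal Y}
\newcommand\sH{\mathcal H}
\newcommand\sP{\mathcal P}
\newcommand\sS{\mathcal S}
\newcommand\sF{\mathcal F}
\newcommand\sG{\mathcal G}
\newcommand\sW{\mathcal W}
\newcommand\vx{\vec x}
\newcommand\vy{\vec y}
\newcommand\vz{\vec z}
\newcommand\vw{\vec w}
\newcommand\vv{\vec v}
\newcommand\vg{\vec g}
\newcommand\vb{\vec b}
\newcommand\vA{\vec A}
\newcommand\vM{\vec M}
\newcommand\vI{\vec I}
\newcommand\loss{\mathrm{Loss}}
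\newcommand\by[2]{\stackrel{\text{(#1)}}{#2}}

\title{A Short Regret Analysis of\\ Hierarchical Partitioning Forecasters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Hierarchical Partitioning Forecaster (HPF) runs one online learner at each node of a tree of subsets of the feature space.
Mattern bounded its regret against every forecaster that prunes the tree and uses a fixed predictor at each leaf.
He gave a generic bound, and a bound of order $k\log T$ for linear predictors, exp-concave losses, $k$ leaves and $T$ rounds.
We prove both from first principles.
The generic bound follows from a telescoping identity.
The linear case needs two more estimates: one follows a single mixing weight, the other follows the minimum value of a quadratic.
We quote no regret theorem, use no prior over switching sequences and perform no induction over partitions.
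The constant in the cost of learning the linear predictors improves by a factor of eight.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
A common way to predict a sequence is to split the feature space into regions and to fit a simple model in each.
Since a good split is not known in advance, Context Tree Weighting \cite{willems1995} and Context Tree Switching \cite{veness2012} combine all prunings of a tree of regions.
Mattern's Hierarchical Partitioning Forecasters (HPFs) \cite{mattern2023} do so for general losses, with purely local learning.
His Theorem~1 bounds the regret of an HPF by the regret guarantees of its local learners.
His Theorem~2 gives logarithmic regret for Linear HPFs (LHPFs).

The proof in \cite{mattern2023}, which is the only one we know of, has three parts.
The tree is handled by induction on the size of the competing partition.
The mixing at a node is handled by writing its weights as expectations under a prior over switching sequences, which takes three lemmas, a theorem and a corollary.
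The linear learner is Follow the Approximate Leader (FTAL), whose regret bound is quoted from Hazan et al.\ \cite{hazan2006,hazan2007}.
That bound in turn rests on a quadratic surrogate loss, the be-the-leader lemma, a stability estimate that compares the optimality conditions of consecutive leaders, and a log-determinant inequality.
The familiar analysis of the Online Newton Step (see \cite{orabona2019}) cannot simply be substituted, because it concerns a regularized algorithm.
FTAL has no regularizer and its objective may be degenerate.

\paragraph{Outline and Contribution.}
After fixing notation in Section~\ref{sec:notation} we shorten all three parts.

First, in Section~\ref{sec:meta}, we observe that the regret of an HPF \emph{equals} a sum of local regrets.
The generic theorem can be read off from this identity.
Decompositions of a similar kind underlie counterfactual regret minimization \cite{zinkevich2007,farina2019}.

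Second, in Section~\ref{sec:indiv}, we bound the regret of FTAL by the decrease of its optimal objective value.
One optimality condition and one completed square then replace both the be-the-leader lemma and the stability estimate.
The idea of following the optimal value is known from the analysis of regularized leaders, see McMahan's Strong FTRL Lemma \cite{mcmahan2017}.
The surrogate, the log-determinant potential and the device of adding a small multiple of the identity in the analysis all appear in \cite{hazan2007}.

Third, in Section~\ref{sec:div}, we treat the mixing by following one weight.
This is the classical argument for Fixed Share \cite{herbster1998} (see also \cite{cesabianchi2012}) in its easiest case, a competitor that never switches.
Section~\ref{sec:analysis} adds up the local bounds and Section~\ref{sec:conclusion} concludes.

The tools are thus standard, and our contribution is a short and complete route through them.
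Two update formulas in \cite{mattern2023} are misprinted.
The main text treats the algorithm as it is described and analyzed there.
Appendix~\ref{sec:printed}, on which nothing else depends, shows that the original bound also holds for the formulas as printed.

\section{Basic Notation and Definitions}
\label{sec:notation}

\paragraph{General Notation.}
Vectors and matrices are bold, $\lVert\cdot\rVert$ is the Euclidean norm, $\log$ is the natural logarithm and $\supset$ is strict inclusion.
In round $t=1,\dots,T$ we see features $\vx_t\in\sX$, predict $\vy_t\in\sY$, are shown a loss function $\ell_t:\sY\to\RR$ and pay $\ell_t(\vy_t)$.

\paragraph{Partitions and Competitors.}
We use the notions of \cite{mattern2023}, phrased in terms of trees.

\begin{dfn}
A \emph{hierarchical partition} $\sH$ of $\sX$ is a finite tree with root $\sX$ whose nodes, the \emph{segments}, are non-empty sets.
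Each inner node has at least two children, and these partition it.
Inner nodes are called \emph{divisible} and leaves \emph{indivisible}.
A partition $\sP$ of $\sX$ is \emph{induced} by $\sH$ if $\sP\subseteq\sH$.
The corresponding pruned tree is
\[
\sH_\sP:=\{\sS\in\sH:\sS\supseteq\sS'\text{ for some }\sS'\in\sP\},
\]
and $C_{\sH,\sP}$ is the number of segments of $\sH_\sP$ that are divisible in $\sH$.
\end{dfn}

\begin{dfn}
A \emph{Constant Partitioning Forecaster (CPF)} consists of a partition $\sP$ of $\sX$ and forecasters $\varphi^\sS:\sX\to\sY$ for $\sS\in\sP$.
In round $t$ it predicts $\varphi^\sS(\vx_t)$, where $\vx_t\in\sS\in\sP$.
Its total loss is denoted by $\loss^{\mathrm{CPF}}_T$.
\end{dfn}

\paragraph{Sequential Learning.}
A \emph{sequential learner} $L$ starts with a forecaster $f_1$ and computes $f_{t+1}$ from the inputs and losses of the first $t$ rounds.
A forecaster $f$ \emph{has regret at most $R$ under $L$} if every run, of any length $N\geq0$, satisfies
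\begin{equation}
\sum_{1\leq t\leq N}\bigl(\ell_t(f_t(\vx_t))-\ell_t(f(\vx_t))\bigr)\leq R(N,f_1,f).
\label{eq:regret}
\end{equation}

\section{Meta-Algorithm}
\label{sec:meta}

\subsection{Learning HPFs Sequentially}

\begin{alg}[HPF]\label{alg:hpf}
Each indivisible segment $\sS$ runs a copy of a learner $L_1$, with current forecaster $g^\sS_t:\sX\to\sY$.
Each divisible segment $\sS$ runs a copy of a learner $L_0$, with current forecaster $f^\sS_t:\sX\times\sY\to\sY$.
In round $t$ the segments that contain $\vx_t$ compute, from the leaf upwards,
\[
\vy^\sS_t:=
\begin{cases}
g^\sS_t(\vx_t), & \text{if $\sS$ is indivisible,}\\
f^\sS_t(\vx_t,\vy^{\sS'}_t), & \text{if $\sS'$ is the child of $\sS$ that contains $\vx_t$.}
\end{cases}
\]
The output is $\vy^\sX_t$.
Each of these segments then updates its learner with its own input and $\ell_t$.
All other segments skip the round.
\end{alg}

\noindent
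We write $\loss^{\mathrm{HPF}}_T$ for the total loss and $N_\sS:=|\{t\leq T:\vx_t\in\sS\}|$ for the length of the run at $\sS$.

\subsection{Analysis}

\paragraph{Local Regret.}
Fix a CPF whose partition $\sP$ is induced by $\sH$.
We compare a segment in $\sP$ with the CPF, and a segment above $\sP$ with its own child.
That is, for $\vx_t\in\sS\in\sH_\sP$ let
\[
\vz^\sS_t:=
\begin{cases}
\varphi^\sS(\vx_t), & \text{if $\sS\in\sP$,}\\
\vy^{\sS'}_t, & \text{if $\sS\notin\sP$ and $\sS'$ is the child of $\sS$ that contains $\vx_t$,}
\end{cases}
\]
and define the local regret $\rho^\sS:=\sum_{t:\vx_t\in\sS}\bigl(\ell_t(\vy^\sS_t)-\ell_t(\vz^\sS_t)\bigr)$.

\begin{lem}[Regret Identity]\label{lem:identity}
We have $\loss^{\mathrm{HPF}}_T-\loss^{\mathrm{CPF}}_T=\sum_{\sS\in\sH_\sP}\rho^\sS$.
\end{lem}
\begin{proof}
The segments of $\sH_\sP$ that contain $\vx_t$ form the path $\sX=\sS_0\supset\dots\supset\sS_d$ to the element $\sS_d$ of $\sP$ that contains $\vx_t$.
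Since $\vz^{\sS_i}_t=\vy^{\sS_{i+1}}_t$ for $i<d$, the terms of round $t$ on the right telescope to $\ell_t(\vy^\sX_t)-\ell_t(\varphi^{\sS_d}(\vx_t))$.
\end{proof}

\paragraph{Total Loss.}
The hypothesis of the generic theorem says that each of these local competitors can be learned.

\begin{asm}\label{asm:hpf}
Fix $R_0$ and $R_1$, and let $\sG$ consist of the forecasters with regret at most $R_1$ under $L_1$.
Among the forecasters $f$ with regret at most $R_0$ under $L_0$, let $\sF_g$ consist of those with $f(\vx,\vy)\equiv g(\vx)$ and $\sF_*$ of those with $f(\vx,\vy)\equiv\vy$.
The sets $\sG$, $\sF_*$ and $\sF_g$, for $g\in\sG$, are non-empty.
\end{asm}

\begin{thm}[Total Loss; Theorem~1 of \cite{mattern2023}]\label{thm:hpf}
Under Assumption~\ref{asm:hpf}, for every CPF with partition $\sP$ induced by $\sH$ and forecasters $\varphi^\sS\in\sG$, Algorithm~\ref{alg:hpf} satisfies
\begin{align*}
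\loss^{\mathrm{HPF}}_T\leq\loss^{\mathrm{CPF}}_T
&+\sum_{\substack{\sS\in\sP\\\text{indivisible}}}R_1(N_\sS,g^\sS_1,\varphi^\sS)
+\sum_{\substack{\sS\in\sP\\\text{divisible}}}\;\inf_{f\in\sF_{\varphi^\sS}}R_0(N_\sS,f^\sS_1,f)\\
&+\sum_{\sS\in\sH_\sP\setminus\sP}\;\inf_{f\in\sF_*}R_0(N_\sS,f^\sS_1,f).
\end{align*}
\end{thm}
\begin{proof}
In the three cases, $\rho^\sS$ is the regret of the run at $\sS$ against $\varphi^\sS$, against any $f\in\sF_{\varphi^\sS}$ and against any $f\in\sF_*$, respectively.
Apply \eqref{eq:regret} to each term in Lemma~\ref{lem:identity}.
\end{proof}

\noindent
The summands are the terms $p^\sS_T$, $q^\sS_T$ and $r^\sS_T$ of \cite{mattern2023}, where the infima are assumed to be attained.

\section{Learning Linear HPFs (LHPFs)}
\label{sec:lhpf}

\paragraph{Overview.}
Now let $\sX\subseteq\RR^n$ and consider forecasters $\vx\mapsto\vw^\T\vx$ with $\vw\in\sW\subseteq\RR^n$, taking values in an interval $\sY$.
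We describe and analyze the two local learners in turn.
While doing so we let $t=1,\dots,N$ count only the rounds that the learner takes part in, and we write $c_t(\vw):=\ell_t(\vw^\T\vx_t)$.

\begin{asm}\label{asm:lhpf}
There are constants $D,G,\eta>0$ with the following properties.
\begin{itemize}
\item $\sW$ is compact and convex, has diameter at most $D$ and contains the initial parameter $\vw_0$.
\item Each $\ell_t$ is $\eta$-exp-concave, that is, $e^{-\eta\ell_t}$ is concave.
\item $\lVert\nabla c_t(\vw)\rVert\leq G$ for all $t$ and all $\vw\in\sW$.
\end{itemize}
The learners use $\gamma:=\frac12\min\{\frac1{4GD},\eta\}$.
\end{asm}

\noindent
These are the conditions of \cite[Lemma~3]{mattern2023}.
We have made explicit that $\sW$ is compact and convex and contains $\vw_0$, which is part of the setting of the FTAL theorem quoted there.

\subsection{Sequential Learner for Indivisible Segments}
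\label{sec:indiv}

\begin{alg}[FTAL]\label{alg:ftal}
Start with $\vA_0=\vec0$, $\vb_0=\vec0$ and $\vw_0$.
In round $t$ predict $\vw_{t-1}^\T\vx_t$, let $\nabla_t:=\nabla c_t(\vw_{t-1})$ and set
\[
\vA_t=\vA_{t-1}+\nabla_t\nabla_t^\T,\qquad
\vb_t=\vb_{t-1}+\bigl(\nabla_t^\T\vw_{t-1}-\tfrac1\gamma\bigr)\nabla_t.
\]
Let $\vw_t$ be any minimizer of $\frac12\vw^\T\vA_t\vw-\vb_t^\T\vw$ over $\sW$.
\end{alg}

\begin{lem}[Parameter Regret]\label{lem:ftal}
Under Assumption~\ref{asm:lhpf}, for all $N\geq1$ and $\vw\in\sW$,
\[
\sum_{1\leq t\leq N}\bigl(c_t(\vw_{t-1})-c_t(\vw)\bigr)\leq\frac n\gamma\,(1+\log N).
\]
\end{lem}
\begin{proof}
Let $\vg_t:=\gamma\nabla_t$, $a_t(\vw):=\vg_t^\T(\vw-\vw_{t-1})$ and $Q_t:=\sum_{1\leq s\leq t}(2a_s+a_s^2)$.
Expanding gives $Q_t(\vw)=\gamma^2(\vw^\T\vA_t\vw-2\vb_t^\T\vw)+\text{const}$, so $\vw_t$ minimizes $Q_t$ over $\sW$.
This includes $t=0$, as $Q_0=0$.

\medskip\noindent\textit{The minimum value bounds the regret.}
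Since $2\gamma\leq\eta$, the function $e^{-2\gamma c_t}=(e^{-\eta c_t})^{2\gamma/\eta}$ is concave.
For $a:=a_t(\vw)$ we have $|a|\leq\gamma GD\leq\frac18$ and
\[
2\gamma\bigl(c_t(\vw_{t-1})-c_t(\vw)\bigr)\by a\leq\log(1-2a)\by b\leq-2a-a^2.
\]
Here (a) says that $e^{-2\gamma c_t}$ lies below its tangent at $\vw_{t-1}$, and (b) holds because $\log(1-2a)+2a+a^2$ vanishes at $0$ and has derivative $-2a\frac{1+2a}{1-2a}$.
Summing over $t$,
\begin{equation}
2\gamma\sum_{1\leq t\leq N}\bigl(c_t(\vw_{t-1})-c_t(\vw)\bigr)\leq-Q_N(\vw)\leq-\min_\sW Q_N.
\label{eq:value}
\end{equation}

\medskip\noindent\textit{The minimum value decreases slowly.}
Let $\vM_t:=\gamma^2\vA_t+\vI/(ND^2)$, which is positive definite, and let $\vv:=\vw_t-\vw_{t-1}$.
Then
\begin{align*}
Q_{t-1}(\vw_{t-1})-Q_t(\vw_t)
&\by c\leq-\gamma^2\vv^\T\vA_{t-1}\vv-2\vg_t^\T\vv-(\vg_t^\T\vv)^2\\
&\by d\leq\frac1N-2\vg_t^\T\vv-\vv^\T\vM_t\vv\\
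&\by e\leq\frac1N+\vg_t^\T\vM_t^{-1}\vg_t
\by f\leq\frac1N+\log\frac{\det\vM_t}{\det\vM_{t-1}},
\end{align*}
where we
(c) expanded $Q_{t-1}$ around $\vw_{t-1}$ and dropped the linear term, which is non-negative because $\vw_{t-1}$ minimizes $Q_{t-1}$ over the convex set $\sW$,
(d) used $\lVert\vv\rVert\leq D$,
(e) completed the square, and
(f) used $x\leq-\log(1-x)$ together with
\[
\det\vM_{t-1}/\det\vM_t=\det(\vI-\vM_t^{-1}\vg_t\vg_t^\T)=1-\vg_t^\T\vM_t^{-1}\vg_t.
\]
The eigenvalues of $\vM_0^{-1}\vM_N$ are at most $1+(\gamma GDN)^2\leq2N^2$.
Summing over $t$ therefore gives
\begin{equation}
-\min_\sW Q_N\leq1+\log\frac{\det\vM_N}{\det\vM_0}\leq1+n\log(2N^2)\leq2n(1+\log N),
\label{eq:det}
\end{equation}
and the claim follows from \eqref{eq:value}.
\end{proof}

\subsection{Sequential Learner for Divisible Segments}
\label{sec:div}

\begin{alg}[Switching between FTAL and the child]\label{alg:mix}
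Start with $\beta^1_0=\beta^2_0=\frac12$.
In round $t$ let $y^1_t$ be the prediction of a private copy of Algorithm~\ref{alg:ftal}, and let $y^2_t$ be the prediction received from the child.
Predict
\[
y_t=\frac{\beta^1_{t-1}y^1_t+\beta^2_{t-1}y^2_t}{\beta^1_{t-1}+\beta^2_{t-1}}.
\]
Then update the copy and, with $\alpha_t=\frac1{t+1}$, set
\[
\beta^i_t=(1-\alpha_t)\,\beta^i_{t-1}e^{-\eta\ell_t(y^i_t)}+\alpha_t\,\beta^j_{t-1}e^{-\eta\ell_t(y^j_t)}
\qquad\text{for }\{i,j\}=\{1,2\}.
\]
\end{alg}

\begin{lem}[Mixing Regret]\label{lem:mix}
For $\eta$-exp-concave losses, $N\geq1$ and $i\in\{1,2\}$,
\[
\sum_{1\leq t\leq N}\bigl(\ell_t(y_t)-\ell_t(y^i_t)\bigr)\leq\frac1\eta\log(2N).
\]
\end{lem}
\begin{proof}
By the update rule and Jensen's inequality, $Z_t:=\beta^1_t+\beta^2_t$ satisfies
\begin{equation}
Z_t=\beta^1_{t-1}e^{-\eta\ell_t(y^1_t)}+\beta^2_{t-1}e^{-\eta\ell_t(y^2_t)}\leq Z_{t-1}e^{-\eta\ell_t(y_t)}.
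\label{eq:jensen}
\end{equation}
Hence
\[
e^{-\eta\sum_t\ell_t(y_t)}
\by a\geq Z_N
\by b\geq\beta^i_{N-1}e^{-\eta\ell_N(y^i_N)}
\by c\geq\frac1{2N}\,e^{-\eta\sum_t\ell_t(y^i_t)},
\]
where we
(a) iterated \eqref{eq:jensen} from $Z_0=1$,
(b) kept one of the two summands in \eqref{eq:jensen}, and
(c) iterated $\beta^i_t\geq\frac t{t+1}\beta^i_{t-1}e^{-\eta\ell_t(y^i_t)}$ from $\beta^i_0=\frac12$.
\end{proof}

\subsection{Analysis}
\label{sec:analysis}

LHPF is Algorithm~\ref{alg:hpf} with Algorithm~\ref{alg:ftal} as $L_1$ and Algorithm~\ref{alg:mix} as $L_0$.

\begin{thm}[LHPF Loss]\label{thm:lhpf}
Under Assumption~\ref{asm:lhpf}, for all $T\geq1$ and every CPF with partition $\sP$ induced by $\sH$ and forecasters $\varphi^\sS(\vx)=\vw_\sS^\T\vx$, $\vw_\sS\in\sW$,
\[
\loss^{\mathrm{LHPF}}_T\leq\loss^{\mathrm{CPF}}_T+\frac n\gamma\,|\sP|\,(1+\log T)+\frac1\eta\,C_{\sH,\sP}\log(2T).
\]
In particular, with $A:=64n(\frac1\eta+GD)$ and $B:=\frac1\eta$ we have the bound of \cite[Theorem~2]{mattern2023},
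\begin{equation}
\loss^{\mathrm{LHPF}}_T\leq\loss^{\mathrm{CPF}}_T+\bigl(A\,|\sP|+B\,C_{\sH,\sP}\bigr)(1+\log T),
\label{eq:original}
\end{equation}
even with $A/8$ in place of $A$.
\end{thm}
\begin{proof}
We bound each term in Lemma~\ref{lem:identity}.
Segments with $N_\sS=0$ contribute nothing, and the others have $1\leq N_\sS\leq T$.
For indivisible $\sS\in\sP$, the local regret $\rho^\sS$ is the sum in Lemma~\ref{lem:ftal} with $\vw=\vw_\sS$.
For divisible $\sS\in\sP$, it is that sum plus the sum in Lemma~\ref{lem:mix} with $i=1$.
For $\sS\in\sH_\sP\setminus\sP$, it is the sum in Lemma~\ref{lem:mix} with $i=2$.
So Lemma~\ref{lem:ftal} is used at most $|\sP|$ times and Lemma~\ref{lem:mix} at most $C_{\sH,\sP}$ times, which gives the first bound.
The second follows from $n/\gamma=n\max\{8GD,2/\eta\}\leq A/8$ and $\log2\leq1$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both regret guarantees for HPFs come from one identity, in which the excess loss of a round telescopes along a path of the pruned tree.
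For linear forecasters the resulting local regrets are controlled by a single weight and by a determinant.
The proofs use only elementary facts about concave functions and matrices.
They do not need the bound against arbitrary switching sequences from the appendix of \cite{mattern2023}, which would become relevant for competitors whose partition changes over time.

\begin{thebibliography}{99}

\bibitem{cesabianchi2012}
N.~Cesa-Bianchi, P.~Gaillard, G.~Lugosi, and G.~Stoltz.
\newblock Mirror descent meets fixed share (and feels no regret).
\newblock In \emph{NIPS}, 2012. arXiv:1202.3323.

\bibitem{farina2019}
G.~Farina, C.~Kroer, and T.~Sandholm.
\newblock Online convex optimization for sequential decision processes and extensive-form games.
\newblock In \emph{AAAI}, 2019. arXiv:1809.03075.

\bibitem{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale.
\newblock Logarithmic regret algorithms for online convex optimization.
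\newblock \emph{Machine Learning}, 69:169--192, 2007.

\bibitem{hazan2006}
E.~Hazan, A.~Kalai, S.~Kale, and A.~Agarwal.
\newblock Logarithmic regret algorithms for online convex optimization.
\newblock In \emph{COLT}, pages 499--513, 2006.

\bibitem{herbster1998}
M.~Herbster and M.~K. Warmuth.
\newblock Tracking the best expert.
\newblock \emph{Machine Learning}, 32:151--178, 1998.

\bibitem{mattern2023}
C.~Mattern.
\newblock Hierarchical partitioning forecaster.
\newblock arXiv:2305.13063, 2023.

\bibitem{mcmahan2017}
H.~B. McMahan.
\newblock A survey of algorithms and analysis for adaptive online learning.
\newblock \emph{J. Mach. Learn. Res.}, 18, 2017. arXiv:1403.3465.

\bibitem{orabona2019}
F.~Orabona.
\newblock Online learning: A modern introduction using convex optimization.
\newblock arXiv:1912.13213.

\bibitem{veness2012}
J.~Veness, K.~S. Ng, M.~Hutter, and M.~Bowling.
\newblock Context tree switching.
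\newblock In \emph{Data Compression Conference}, pages 327--336, 2012.

\bibitem{willems1995}
F.~M.~J. Willems, Y.~M. Shtarkov, and T.~J. Tjalkens.
\newblock The context-tree weighting method: basic properties.
\newblock \emph{IEEE Trans. Inf. Theory}, 41(3):653--664, 1995.

\bibitem{zinkevich2007}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione.
\newblock Regret minimization in games with incomplete information.
\newblock In \emph{NIPS}, 2007.

\end{thebibliography}

\appendix
\section{The Updates as Printed}
\label{sec:printed}

\paragraph{Overview.}
The text and proofs of \cite{mattern2023} identify the local learners as FTAL and Switching, that is, as Algorithms~\ref{alg:ftal} and~\ref{alg:mix}.
The pseudocode there deviates in two places.
It computes $\vw_t$ from $\vA_{t-1},\vb_{t-1}$ rather than $\vA_t,\vb_t$, and in the update of $\beta^2_t$ it multiplies $\beta^1_{t-1}$ by $\alpha_te^{-\eta\ell_t(y^2_t)}$ rather than $\alpha_te^{-\eta\ell_t(y^1_t)}$.
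We check that the spare factor of eight absorbs both changes, so that \eqref{eq:original} holds under either reading.

\paragraph{The Delayed Leader.}
We keep the notation of the proof of Lemma~\ref{lem:ftal}.
Inequality \eqref{eq:value} is unaffected.
Now $\vw_{t+1}$ minimizes $Q_t$, where for $t=N$ we choose it to do so.
With $\vv_t:=\vw_{t+1}-\vw_t$, steps (c) and (d) give, after dropping a square,
\[
Q_{t-1}(\vw_t)-Q_t(\vw_{t+1})\leq\tfrac1N-2\vg_t^\T(\vv_t+\vv_{t-1})-\vv_t^\T\vM_{t-1}\vv_t.
\]
Recall that $|\vg_s^\T\vv_t|\leq\frac18$.
For $1\leq t\leq s\leq N$ and $x:=\vg_s^\T\vM_{t-1}^{-1}\vg_s$ we have
\[
-2\vg_s^\T\vv_t-\tfrac12\vv_t^\T\vM_{t-1}\vv_t
\leq\min\{\tfrac14,2x\}
\leq\frac94\cdot\frac x{1+x}
\leq\frac94\log\frac{\det\vM_s}{\det\vM_{t-1}},
\]
because $\frac x{1+x}\leq\log(1+x)$ and $(1+x)\det\vM_{t-1}=\det(\vM_{t-1}+\vg_s\vg_s^\T)\leq\det\vM_s$.
Sum the first display over $t$, and apply the second with $s=t$ and, for $t<N$, with $s=t+1$.
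The remaining term $-2\vg_1^\T\vv_0$ is at most $\frac14$.
With $\Lambda:=\log(\det\vM_N/\det\vM_0)$ this yields
\[
-\min_\sW Q_N\leq\tfrac54+\tfrac94(\Lambda+2\Lambda)\leq7(1+\Lambda).
\]
As in \eqref{eq:det}, $1+\Lambda\leq2n(1+\log N)$.
So Lemma~\ref{lem:ftal} holds with $7n/\gamma\leq\frac78A$ in place of $n/\gamma$.

\paragraph{The Modified Weight Update.}
Every prediction in the tree has the form $\vw^\T\vx_t$ with $\vw\in\sW$, as $\sW$ is convex.
The tangent inequality for $e^{-\eta c_t}$ thus gives $e^{-\eta\ell_t(y^2_t)}\leq(1+\eta GD)e^{-\eta\ell_t(y_t)}$, and \eqref{eq:jensen} becomes
\[
Z_t=(1-\alpha_t)\sum_i\beta^i_{t-1}e^{-\eta\ell_t(y^i_t)}+\alpha_tZ_{t-1}e^{-\eta\ell_t(y^2_t)}
\leq e^{\alpha_t\eta GD}Z_{t-1}e^{-\eta\ell_t(y_t)}.
\]
We still have $Z_N\geq\beta^i_N\geq\frac1{2N+2}e^{-\eta\sum_t\ell_t(y^i_t)}$.
Hence the sum in Lemma~\ref{lem:mix} is at most
\[
\tfrac1\eta\log(2N+2)+GD\sum_{1\leq t\leq N}\alpha_t
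\leq\bigl(\tfrac2\eta+GD\bigr)(1+\log N)
\leq\bigl(B+\tfrac A{64}\bigr)(1+\log N).
\]

\paragraph{Loss Bound.}
The tree $\sH_\sP$ has $|\sP|$ leaves and no node with a single child, so $C_{\sH,\sP}\leq2|\sP|$.
The proof of Theorem~\ref{thm:lhpf} now bounds the regret by $1+\log T$ times
\[
\tfrac78A\,|\sP|+\bigl(B+\tfrac A{64}\bigr)C_{\sH,\sP}\leq A\,|\sP|+B\,C_{\sH,\sP},
\]
which is \eqref{eq:original}.

\end{document}
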